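# Sharp Noise Exponents for Geometric Inference in the Dirichlet Simplex Nest

Claude

*Autonomous unpublished manuscript*

## Abstract

The Voronoi Latent Admixture algorithm (VLAD) estimates a latent simplex by extending the K-means centroids of whitened data. Its published error bound has order $\epsilon^{1/6}$ in the noise variance $\epsilon$. We determine the true order for a fixed model with symmetric Dirichlet weights, small noise and exact K-means.

For every simplex and concentration, we construct noise with the mean and covariance of an isotropic Gaussian that forces a limiting error of order $\epsilon^{1/2}$, whatever extension parameter is used. If the noise law is $s$-Hölder in the latent point, the lower bound becomes $\epsilon^{(1+s)/2}$. Matching upper bounds hold when the noiseless K-means optimum is vertex-aligned, unique and nondegenerate, as in the original analysis. They extend to an unknown concentration in a compact range, because we prove the monotonicity conjecture on which its estimator rests. Under the same assumption, that estimator is inconsistent for small Gaussian noise on an equilateral simplex.

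## 1 Introduction

Many latent variable models place the mean of each observation inside an unknown polytope, so that fitting the model amounts to locating vertices. Geometric algorithms do this by clustering, which is much cheaper than posterior sampling. Their statistical price comes from noise. Noise carries observations across cluster boundaries, and the resulting bias persists however many observations are collected.

Yurochkin, Guha, Sun and Nguyen (2019), henceforth YGSN, introduced the Dirichlet Simplex Nest and the VLAD algorithm. For noise with covariance at most $\epsilon I$, they bound the vertex error by $O(\epsilon^{1/6})+O_P(n^{-1/2})$ under regularity conditions. They also estimate the Dirichlet concentration, assuming that a certain scalar function is increasing. They support this assumption by a plot for ten vertices and leave its proof open.

We show how far these results can be taken. The best possible exponent is $1/2$. The obstruction is a slight skewness of the noise in a thin layer around one Voronoi wall, which leaves all conditional means and covariances unchanged. Noise laws that vary more slowly give every exponent between $1/2$ and $1$, and the usual kernels have exponent $1$. The lower bounds on the vertex error need no assumption on the K-means optimum, while the upper bounds keep that of YGSN. We also prove the monotonicity conjecture for every number of vertices.

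Section 2 recalls the model and related work. Section 3 studies how noise moves mass across Voronoi walls. Section 4 states the theorems, Section 5 applies them to standard kernels, and Section 6 concludes. The theorems are proved in the Supplement.

## 2 Dirichlet Simplex Nest and VLAD

Let $K\ge2$, and let $B=(\beta_1,\dots,\beta_K)\in\mathbb R^{D\times K}$ have affinely independent columns. We observe $n$ independent copies of
$$x=\mu+\sigma\xi,\qquad \mu=B\theta,\qquad \theta\sim\mathrm{Dir}_K(\alpha),\qquad \mathbb E[\xi\mid\theta]=0,$$
where $\alpha>0$ is a scalar and $\sigma=\sqrt\epsilon$. Put
$$o=\tfrac1K\mathbf 1,\quad b_0=Bo,\quad P=I-\tfrac1K\mathbf 1\mathbf 1^T,\quad v=\frac1{K(K\alpha+1)},\quad \Sigma_0=\operatorname{Cov}\mu=vBPB^T.$$
Let $G_0=\Sigma_0^\dagger$, and let $\Pi_0$ be the projector onto the range of $\Sigma_0$.

The region where $\theta_k$ is the largest coordinate has centroid
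$$y_k^*=o+\frac{e_k-o}{\gamma(\alpha)},\qquad \gamma(\alpha)=\frac{1-1/K}{\mathbb E\max_k\theta_k-1/K}.$$
Write $c_k^*=By_k^*$.

**The algorithm.** Let $\bar x$ and $\Sigma_n$ be the sample mean and covariance. Let $\Pi_n$ project onto the top $K-1$ eigenvectors of $\Sigma_n$, and put $G_n=(\Pi_n\Sigma_n\Pi_n)^\dagger$. VLAD computes K-means centroids $\hat c_k\in\bar x+\operatorname{range}\Pi_n$ in the seminorm $|z|^2_{G_n}=z^TG_nz$. Given an extension parameter $\gamma\ge1$, it returns
$$\hat\beta_k=\bar x+\gamma(\hat c_k-\bar x).$$
Its error is $\mathrm{err}_n=\min_\pi\max_k|\hat\beta_{\pi(k)}-\beta_k|$, the minimum being over permutations. As in the theory of YGSN, K-means is solved globally and the function $\gamma(\cdot)$ is evaluated exactly.

When $\alpha$ is known, one takes $\gamma=\gamma(\alpha)$. Otherwise one takes $\gamma(\hat\alpha)$, where the moment estimator of YGSN can be written as
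$$\hat\alpha=\arg\min_{\alpha'\in\mathcal I}\|\varphi(\alpha')M_n-\tilde\Sigma_n\|_F,\qquad \varphi(\alpha)=\frac{\gamma(\alpha)^2}{K(K\alpha+1)}.\tag{1}$$
Here $\mathcal I$ is a search interval, $\tilde\Sigma_n$ estimates $\Sigma_0$, and $M_n=\hat CP\hat C^T$ for $\hat C=(\hat c_1,\dots,\hat c_K)$. At $\hat c=c^*$, the matrix $M_n$ equals $M^*=\Sigma_0/\varphi(\alpha)$.

**Relation to simplex learning.** VLAD refines the algorithm of Yurochkin and Nguyen (2016). Sample complexity for uniform weights is studied by Najafi et al. (2021), Saberi et al. (2025) and Li et al. (2026). The minimax lower bounds in that literature apply to all estimators and vanish as $n\to\infty$. Ours concern the bias that VLAD retains in this limit. We know of no earlier lower bound on this bias, and of no upper bound better than that of YGSN.

**Relation to quantization.** We use the classical stability theory of K-means (Pollard, 1982a,b; Graf and Luschgy, 2000). Bias from hard assignment is an old observation (Bryant and Williamson, 1978). Independent measurement error is also known to perturb smooth densities at the order of its variance (Chesher, 1991). Here the noise may depend on the latent point, and this is what lowers the exponent.

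## 3 Geometry of the Voronoi Walls

Constants $c,C>0$ may depend on $K,D,\alpha,B$ and on the fixed parameters in the hypotheses. They do not depend on $n$, on $\epsilon$, or otherwise on the kernel.

### 3.1 Cells and walls

Given affine scores $\ell_1,\dots,\ell_K$ on $\mathbb R^D$, define the cells $C_k(\ell)=\{\ell_k>\ell_j\text{ for all }j\ne k\}$. The reference scores
$$\ell_k^*(x)=1/K+v\langle x-b_0,\beta_k-b_0\rangle_{G_0}$$
satisfy $\ell_k^*(B\theta)=\theta_k$.

Put $\delta_0=1/(20K)$ and $R=1+\max_k|\nabla\ell_k^*|$. Write $\lambda_k(\theta)=\ell_k(B\theta)$. We call $\ell$ *admissible* if $|\nabla\ell_k|\le R$ and $|\lambda_k(\theta)-\theta_k|\le\delta_0$ for all $k$ and $\theta$. Let $g_m(\theta)$ be the gap between the largest and the $m$-th largest of the $\lambda_k(\theta)$, with $g_3=\infty$ if $K=2$.

**Lemma 1.** For admissible scores and all $u>0$, we have $\mathbb P(g_2\le u)\le Cu$ and $\mathbb P(g_3\le u)\le Cu^2$.

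*Proof.* We may assume $u\le\delta_0$. Suppose that the scores indexed by a set $I$ of size two or three are within $u$ of the maximum. Then $\theta_i\ge1/K-3\delta_0\ge1/(2K)$ for $i\in I$.

Condition on the coordinates outside $I$. On the region just described, the remaining coordinates have a uniformly bounded $(|I|-1)$-dimensional density. A displacement $z$ supported on $I$ with zero sum changes some difference $\lambda_i-\lambda_j$, $i,j\in I$, by at least $(1/2-2\delta_0)|z|_1$. The event therefore confines these coordinates to a set of diameter $O(u)$. Sum over $I$. ∎

### 3.2 Transport across walls

We use two conditions on the noise. The first is condition (b) of YGSN.

- **(b)** $\operatorname{Cov}(\xi\mid\theta)\preceq I$ for all $\theta$.
- **(r$_s$)** $\mathbb E[|\xi|^3\mid\theta]\le L$, and for all unit vectors $q$, real $z$ and latent points $\theta,\theta'$,
$$\big|\mathbb P(\langle q,\xi\rangle\le z\mid\theta)-\mathbb P(\langle q,\xi\rangle\le z\mid\theta')\big|\le \frac{L(|\theta-\theta'|+\sigma)^s}{(1+|z|)^3}.$$

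For $0<s\le1$, let $\mathcal N_s(\epsilon,L)$ be the class of kernels satisfying both conditions. The class $\mathcal N_0(\epsilon,L)$ requires only (b).

**Lemma 2.** For $s\in[0,1]$, $\sigma\le 1$, a kernel in $\mathcal N_s(\epsilon,L)$ and admissible scores,
$$\big|\mathbb E[(1,x)\mathbf 1\{x\in C_k\}]-\mathbb E[(1,\mu)\mathbf 1\{\mu\in C_k\}]\big|\le C\sigma^{1+s}.$$

*Proof.* Let $\Delta=\mathbf 1\{x\in C_k\}-\mathbf 1\{\mu\in C_k\}$ and $\rho=2R\sigma|\xi|$. Noise changes each score difference by at most $\rho$, so $\Delta\ne0$ implies $g_2\le\rho$. Since $\mathbb E[\xi\mid\theta]=0$, the vector to be bounded equals
$$\mathbb E[(1,\mu)\Delta]+(0,\sigma\mathbb E[\xi\Delta]).$$
Chebyshev's inequality and Lemma 1 give $\mathbb E|\Delta|\le C\,\mathbb E\min(1,\sigma^2/g_2^2)\le C\sigma$. This settles $s=0$.

For $s>0$, the third moment bound gives $\mathbb E|\xi\Delta|\le C\sigma$ in the same way. It remains to bound $\mathbb E[p(\theta)\Delta]$ for a fixed affine function $p$.

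*Separating the walls.* For $j\ne k$, put $h_j=\ell_k-\ell_j$. Fixing $\omega=(\theta_i)_{i\ne j,k}$ leaves a segment in direction $e_k-e_j$. Parametrize it by $u=h_j(B\theta)$, so that $|d\theta/du|\le2$.

Let $\Omega_j$ be the set of $\omega$ whose segment contains a point $\theta^\omega$ with $\lambda_k=\lambda_j=\max_i\lambda_i$. Define
$$T_j=\{\omega\in\Omega_j,\ |u|\le\delta_0\},\qquad \Delta_j=\mathbf 1\{h_j(x)>0\}-\mathbf 1\{h_j(\mu)>0\}.$$
On $T_j$ we have $\theta_j,\theta_k\ge1/(2K)$. Hence the conditional density $f_\omega(u)$ is uniformly Lipschitz there, and lies between two positive constants.

Suppose that $\min(\delta_0,g_3)>C\rho$ for a large constant $C$.

- If $\Delta_j\mathbf 1_{T_j}\ne0$, then $|\theta-\theta^\omega|\le2\rho$. So $j$ and $k$ have the two highest scores at both $\mu$ and $x$. This determines $j$ and gives $\Delta=\Delta_j$.
- If $\Delta\ne0$, then some $h_j$ changes sign, and $\lambda_j,\lambda_k$ are within $2\rho$ of the maximum. Moving at most $2\rho$ along the segment reaches $u=0$ with the other scores still trailing. So $\Delta_j\mathbf 1_{T_j}\ne0$.

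Thus $\Delta=\sum_j\Delta_j\mathbf 1_{T_j}$ outside an event of probability at most $C\sigma^3+C\,\mathbb E\min(1,\sigma^3/g_3^3)\le C\sigma^2$. Using only the third moment bound, we have shown
$$\mathbb E[p\Delta]=\sum_{j\ne k}\mathbb E[p\Delta_j\mathbf 1_{T_j}]+O(\sigma^2).\tag{2}$$

*Cancellation at one wall.* Given $\omega\in\Omega_j$, the $j$-th term is
$$\int_{-\delta_0}^{\delta_0}(pf_\omega)(u)\Big[\mathbb P\big(u+\sigma\langle\nabla h_j,\xi\rangle>0\mid\theta(u)\big)-\mathbf 1\{u>0\}\Big]du.$$
By (r$_s$), replacing the noise law at $\theta(u)$ by that at $\theta^\omega$ costs at most
$$C\int(|u|+\sigma)^s(1+|u|/\sigma)^{-3}du\le C\sigma^{1+s}.$$
The bracket is $O((1+|u|/\sigma)^{-3})$. So replacing $pf_\omega$ by its value at $0$, and integrating over all of $\mathbb R$, costs $O(\sigma^2)$. What remains is zero, because every centered $Z$ satisfies $\int[\mathbb P(Z>-u)-\mathbf 1\{u>0\}]\,du=\mathbb EZ=0$. ∎

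## 4 Identifiability and Sharp Error Bounds

We first remove the hypothesis that YGSN place on the estimating equation (1).

**Theorem 1.** For every $K\ge2$, the function $\varphi$ is smooth and $\varphi'(\alpha)>0$ for all $\alpha>0$. In particular, $c^*$ and $\Sigma_0$ determine $\alpha$.

The proof is in Supplement A.1. Next comes the main lower bound, proved in Supplement A.2.

**Theorem 2.** Fix $K\ge2$, $\alpha>0$, $B$, $s\in[0,1]$ and $\eta_0\in(0,1)$. There are $L,c>0$ such that, for all small $\epsilon$, some kernel in $\mathcal N_s(\epsilon,L)$ has the following properties.

1. $\operatorname{Cov}(x\mid\theta)=\epsilon I$ for all $\theta$. The conditional density of $x$ is between $1-\eta_0$ and $1+\eta_0$ times that of $N(\mu,\epsilon I)$.
2. For every choice of extension parameters $\gamma_n\ge1$, even one depending on the data and on $B$,
$$\liminf_{n\to\infty}\mathrm{err}_n\ge c\,\epsilon^{(1+s)/2}\quad\text{a.s.}$$

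An upper bound requires VLAD to work without noise. Let $J(y)=\mathbb E\min_k|\theta-y_k|^2$, where each $y_k$ has coordinates summing to one.

- **(a)** Up to relabeling, $y^*$ is the only minimizer of $J$. Moreover, $|\nabla J(y)|\ge\lambda|y-y^*|$ near $y^*$, for some $\lambda>0$.

YGSN use the first part through their Lemma 1, and their Hessian condition (a.1) implies the second. K-means optima need not be unique in general, so we treat both parts as a hypothesis. Supplement A.3 verifies (a) for each $K$ when $\alpha$ is small enough, and proves the next theorem.

**Theorem 3.** Assume (a), and fix $s\in[0,1]$ and $L$. For small $\epsilon$ and every kernel in $\mathcal N_s(\epsilon,L)$, VLAD with $\gamma=\gamma(\alpha)$ satisfies
$$\limsup_{n\to\infty}\mathrm{err}_n\le C\epsilon^{(1+s)/2}\quad\text{a.s.}$$
Along any sequence of such kernels with $\epsilon_n\to0$,
$$\mathrm{err}_n=O_P\big(\epsilon_n^{(1+s)/2}+n^{-1/2}\big).$$
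Suppose also that $\mathcal I\subset(0,\infty)$ is a compact interval containing $\alpha$, and that $\|\tilde\Sigma_n-\Sigma_0\|$ obeys these two bounds, as it does for $\tilde\Sigma_n=\Sigma_n$. Then both bounds hold for $|\hat\alpha-\alpha|$ and for VLAD with $\gamma=\gamma(\hat\alpha)$.

The case $s=0$ replaces the exponent $1/6$ of YGSN by $1/2$. It also dispenses with their Hessian condition (a.2) on the noisy objective and their tail condition (c).

Theorem 2 concerns the worst kernel in a class. A bias of order $\epsilon$ is present for every kernel that is nondegenerate in the following sense.

- **(d)** For all $\theta$, $\mathbb E[|\xi|^3\mid\theta]\le L$, and $\operatorname{Var}(\langle q,\xi\rangle\mid\theta)\ge1/L$ for every unit $q\in\operatorname{range}\Pi_0$.

**Theorem 4.** The following hold for all small $\epsilon$.

1. Under (b) and (d), VLAD with $\gamma=\gamma(\alpha)$ has $\liminf_n\mathrm{err}_n\ge c\epsilon$ a.s.
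2. Assume (a). Let the simplex be equilateral and the noise be $N(0,\epsilon I)$. Let $\alpha$ be interior to a compact interval $\mathcal I\subset(0,\infty)$, and let $\tilde\Sigma_n\to\Sigma_0$ a.s. Then, almost surely, $c\epsilon\le\alpha-\hat\alpha\le C\epsilon$ for all large $n$.

Thus the consistency of $\hat\alpha$ asserted in Theorem 3 of YGSN does not hold at a fixed positive noise level. Correcting the covariance leaves the centroids inflated. For large $\alpha$ this mismatch can destroy the estimate.

**Theorem 5.** Let $K\in\{2,3\}$ and fix an equilateral simplex, so that $\Sigma_0=\kappa\Pi_0$ for some $\kappa=\kappa(\alpha)$. Take Gaussian noise with a fixed noise-to-signal ratio $\epsilon/\kappa=\nu\in(0,1/2]$. Let $\mathcal I=(0,\infty)$ and $\tilde\Sigma_n\to\Sigma_0$ a.s. As $n\to\infty$ and then $\alpha\to\infty$,
$$\hat\alpha\to\varphi^{-1}\Big(\frac{\varphi(\infty)}{1+\nu}\Big)<\infty,$$
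and every vertex estimated with $\gamma(\hat\alpha)$ tends to the center $b_0$.

Theorems 4 and 5 are proved in Supplements A.4 and A.5.

## 5 Examples

Gaussian noise satisfies (b), (r$_1$) and (d), since the law of $\xi$ does not depend on $\theta$.

For count data, suppose that all entries of $B$ are positive and $N$ is an integer. Take $x=\mathrm{Multinomial}(N,\mu)/N$ with $\epsilon=1/N$, or $x=\mathrm{Poisson}(N\mu)/N$ with $\epsilon=\max_{ij}B_{ij}/N$. Each projection of $\xi$ is a normalized sum of $N$ i.i.d. terms with bounded third moments. Its variance is Lipschitz in $\theta$ and bounded below. For the multinomial this holds for $q\perp\mathbf 1$, which suffices because $\xi\perp\mathbf 1$.

The nonuniform Berry–Esseen theorem (Nagaev, 1965) bounds the distance at $z$ between the standardized distribution function and the normal one by $CN^{-1/2}(1+|z|)^{-3}$. Comparing the two normal approximations at $\theta$ and $\theta'$ gives (r$_1$). Conditions (b) and (d) also hold.

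Under (a), with $\alpha$ known, the limiting errors are therefore as follows.

| Noise | Bound of YGSN | Exact order |
|---|---|---|
| Worst case under (b) | $\epsilon^{1/6}$ | $\epsilon^{1/2}$ |
| Worst case in $\mathcal N_s$, $L$ large | $\epsilon^{1/6}$ | $\epsilon^{(1+s)/2}$ |
| Gaussian | $\epsilon^{1/6}$ | $\epsilon$ |
| Multinomial or Poisson, $B>0$ | $N^{-1/6}$ | $N^{-1}$ |

## 6 Summary and Discussion

The bias of VLAD is governed by the net mass that noise moves across Voronoi walls. A mass of order $\sqrt\epsilon$ can cross in each direction. The two flows cancel to first order when the noise law is nearly constant over distances of order $\sqrt\epsilon$, but two matching moments do not ensure this.

Our constants are for a fixed model, and their growth with $K$ is not determined here. Theorem 5 shows that, with the corrected estimator of $\alpha$, no bound vanishing with the noise-to-signal ratio can be uniform in $\alpha$. The upper bounds are conditional on (a), which we verify only for small $\alpha$.

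## A Proofs of Theorems

**Standard facts.** We use two properties of K-means for laws with finite second moment and at least $K$ support points (Pollard, 1982a; Graf and Luschgy, 2000, §4).

- At an optimum, the walls carry no mass and each center is the mean of its cell.
- If a sequence of laws converges to such a law in the Wasserstein distance $W_2$, their optimal centers approach the set of optima of the limit.

**Notation.** Let $\mathbb P_n$ be the empirical measure and put
$$r_n=\|\Sigma_n-\Sigma_0\|_{\rm op}+\sup_A\big|(\mathbb P_n-\mathbb P)[(1,x)\mathbf 1_A]\big|,$$
where $A$ ranges over $\mathbb R^D$ and the intersections of at most $K-1$ open half-spaces. The coordinates of these functions form VC classes with a square-integrable envelope. So the supremum tends to zero a.s. and has mean $O(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.4.3 and 2.14.1). Splitting $\Sigma_n$ into signal, cross and noise terms gives, under (b),
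$$\limsup_n r_n\le\epsilon\ \text{ a.s.},\qquad \mathbb Er_n\le C(\epsilon+n^{-1/2}).\tag{3}$$
Since $\Sigma_0$ has rank $K-1$, both $\Pi_n-\Pi_0$ and $G_n-G_0$ are $O(r_n)$ when $r_n$ is small.

Label the estimates by an optimal matching. Expanding squared distances shows that the clusters of VLAD are the cells of
$$\hat\ell_k(x)=\frac1K+v\langle x-\bar x,\hat\beta_k-\bar x\rangle_{G_n}-\frac{v|\hat\beta_k-\bar x|_{G_n}^2-1+1/K}{2\gamma}.\tag{4}$$
When $\mathrm{err}_n+r_n$ is small, the coefficients of $\hat\ell-\ell^*$ are $O(\mathrm{err}_n+r_n)$, uniformly in $\gamma\ge1$.

The cluster proportions $\hat p_k$ satisfy $\sum_k\hat p_k\hat\beta_k=\bar x$. Affine independence of the $\beta_k$ then gives
$$|\hat p-o|\le C(\mathrm{err}_n+|\bar x-b_0|).\tag{5}$$

### A.1 Proof of Theorem 1

Put $a=K\alpha$ and $\varrho=\alpha\gamma'(\alpha)/\gamma(\alpha)$. The inequality $\varphi'>0$ is equivalent to
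$$\varrho>\frac{a}{2(a+1)}.\tag{6}$$
Steps 1 and 2 write $\varrho$ as an expectation over independent variables. Step 3 bounds it by a function of $a$ alone, and Step 4 estimates that function. Below, $\Gamma_b$ denotes a Gamma$(b,1)$ variable, and $E,E'$ are independent standard exponentials.

**Step 1.** Let $X_1,\dots,X_K$ be independent copies of $\Gamma_\alpha$. Put
$$H(\alpha)=\mathbb E\max_kX_k-\alpha,\qquad V=\max_{k\ge2}X_k-X_1.$$
The vector $X/\sum_kX_k$ is Dirichlet and independent of the sum. Hence $\gamma=(K-1)\alpha/H$, which is smooth in $\alpha$.

We use the standard size-bias and generator identities for the gamma law:
$$\mathbb E[\Gamma_\alpha F(\Gamma_\alpha)]=\alpha\,\mathbb EF(\Gamma_\alpha+E),\qquad \partial_\alpha\mathbb EF(\Gamma_\alpha)=\int_0^\infty\mathbb E[F(\Gamma_\alpha+z)-F(\Gamma_\alpha)]\frac{e^{-z}}z\,dz.$$
The first holds for bounded $F$. The second holds for Lipschitz $F$, by adding an independent $\Gamma_\delta$ and letting $\delta\to0$.

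The first identity gives $\mathbb E\max_kX_k=K\alpha\,\mathbb P(E>V)$. Apply the second to each coordinate. Since $\mathbb P(V<0)=1/K$, we obtain
$$H=K\alpha\,\mathbb E[e^{-V};V>0],\qquad H'=K\,\mathbb E\Big[\int_V^\infty(z-V)\frac{e^{-z}}z\,dz;\ V>0\Big].$$
The inner integral is $e^{-V}(1-\psi(V))$, where $\psi(d)=\mathbb E[d/(d+E)]$. Therefore
$$\varrho=1-\alpha H'/H=\tilde{\mathbb E}\,\psi(V),$$
where $\tilde{\mathbb E}$ refers to the law of $X$ reweighted by $e^{-V}\mathbf 1\{V>0\}$.

**Step 2.** By symmetry we may suppose that the maximum is $X_2=y$. Write $X_k=yU_k$ for $k\ne2$, so that $V=y(1-U_1)$. On $y>0$ and $0<u_k<1$, the reweighted density is proportional to
$$y^{a-1}\exp\Big(-y\Big(2+\sum_{k\ge3}u_k\Big)\Big)\prod_{k\ne2}u_k^{\alpha-1}.$$
The reweighting has removed $u_1$ from the exponent. With $S=2+\sum_{k\ge3}U_k$, it follows that
$$V=\Gamma_a(1-U_1)/S,$$
where $\Gamma_a$, $U_1$ and $S$ are independent and $U_1\sim\mathrm{Beta}(\alpha,1)$.

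The law of $(U_k)_{k\ge3}$ is a product of Beta$(\alpha,1)$ laws reweighted by $S^{-a}$. A weight decreasing in $S$ can only lower the mean of $S$, so
$$\tilde{\mathbb E}S\le2+\frac{(K-2)\alpha}{\alpha+1}=\frac{a+2}{\alpha+1}.$$

**Step 3.** The map $S\mapsto\psi(d/S)=\mathbb E[d/(d+SE)]$ is convex and decreasing, and $\psi$ is concave. For an independent $\Gamma_{\alpha+1}$, the product $\Gamma_{\alpha+1}(1-U_1)$ is standard exponential. Two applications of Jensen's inequality give
$$\varrho\ge\mathbb E\,\psi\Big(\frac{\Gamma_a(\alpha+1)(1-U_1)}{a+2}\Big)\ge\mathbb E\,\psi\Big(\frac{\Gamma_aE'}{a+2}\Big).$$
Because $E'/(E+E')$ is uniform, $\mathbb E\psi(zE')=zf(z)$, where
$$f(z)=\int_0^1\frac{u\,du}{1-u+uz}.$$
Put $t=1/(a+2)<1/2$. Size-biasing gives $\varrho\ge at\,\mathbb Ef(t\Gamma_{a+1})$. So (6) follows once we show
$$2(1-t)\,\mathbb Ef(t\Gamma_{a+1})>1.\tag{7}$$

**Step 4.** The substitution $u=1/(1+zr)$ gives
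$$zf'(z)=-\int_0^\infty\frac{dr}{(1+r)^2(1+zr)^2}.$$
Thus $f$ is decreasing, and convex as a function of $\log z$. With $\Psi$ the digamma function, Jensen's inequality yields $\mathbb Ef(t\Gamma_{a+1})\ge f(te^{\Psi(a+1)})$.

We need a digamma bound of a familiar type, and include its proof. Let $Q(b)=\frac12\log(b^2-b+\frac13)-\Psi(b)$. Then $Q(b)\to0$ as $b\to\infty$, and
$$Q(b)-Q(b+1)=\frac1b-\operatorname{artanh}\frac{b}{b^2+1/3}\ge0,$$
because $u\coth u\le1+u^2/3$. Hence $Q\ge0$. With $m=a+\frac12\ge1/(4t)$, this gives $e^{\Psi(a+1)}\le\sqrt{m^2+1/12}\le m+1/(24m)$. Consequently
$$te^{\Psi(a+1)}\le1-w,\qquad w=\frac{3t}2-\frac{t^2}6\in\Big[\frac{17t}{12},\frac34\Big].$$

Multiplying out the series $f(1-w)=\sum_{j\ge0}w^j/(j+2)$ gives
$$2f(1-w)\Big(1-\frac{2w}3-\frac{w^2}{18}\Big)=1+\sum_{j\ge3}\frac{(5j+1)(j-2)}{9j(j+1)(j+2)}\,w^j\ge1.$$
Finally,
$$\frac{2w}3+\frac{w^2}{18}\ge t-\frac{t^2}9+\frac{289\,t^2}{2592}=t+\frac{t^2}{2592}>t.$$
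So $2(1-t)f(1-w)>1$, which proves (7). ∎

### A.2 Proof of Theorem 2

Step 1 constructs the kernel. Step 2 shows that it unbalances the cells. Step 3 shows that an accurate estimate needs balanced cells.

**Step 1.** Let $h=\ell_1^*-\ell_2^*$ and $q_0=\nabla h/|\nabla h|$. The signed distance from $\mu$ to $\{h=0\}$, in units of $\sigma$, is
$$d(\theta)=\frac{\theta_1-\theta_2}{\sigma|\nabla h|}.$$
Let $\Phi$ be the standard normal distribution function. Choose a nonzero smooth even function $\chi$ supported in $[-1,1]$, scaled so that $|\chi''|\le1$ and $|\chi'''|\le\Phi'$.

For $0\le\eta\le\eta_0$, put $\xi=Zq_0+\xi^\perp$. Here $\xi^\perp$ is an independent standard Gaussian vector in $q_0^\perp$, and the conditional density of $Z$ given $\theta$ is
$$\Phi'(z)-\eta\,\chi''(d(\theta))\,\chi'''(z).$$
Since $\chi'''$ integrates to zero against $1,z,z^2$, property 1 holds. Third moments are bounded uniformly in $\eta$.

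The difference of probabilities in (r$_s$) is at most
$$\eta\,|\chi''(d(\theta))-\chi''(d(\theta'))|\,\Phi(-|z|)\le C\eta\min(1,|\theta-\theta'|/\sigma)\,\Phi(-|z|).$$
Indeed, the perturbation is dominated by the Gaussian density and has total mass zero, so it may be integrated over either half-space. Take $\eta=\eta_1\sigma^s$, with $\eta_1$ chosen below. The kernel then belongs to $\mathcal N_s(\epsilon,L)$ with $L=C(1+\eta_1)$.

**Step 2.** As $\chi''$ is even,
$$\mathbb P(h(x)>0\mid\theta)=\Phi(d(\theta))+\eta\,\chi''(d(\theta))^2.$$
Apply (2) with $p=1$, $k=1$ and $\ell=\ell^*$, once to this kernel and once to the Gaussian kernel.

The terms with $j=2$ differ by $\eta\,\mathbb E[\chi''(d)^2\mathbf 1_{T_2}]$. This is at least $c\eta\sigma$, since $\Omega_2$ has positive probability and $f_\omega$ is bounded below.

For $j\ge3$, the kernels agree unless $|d|\le1$. If also $\Delta_j\mathbf 1_{T_j}\ne0$, then $g_3\le C\sigma(1+|\xi|)$. By Lemma 1 and the third moment bound, this has probability $O(\sigma^2)$ under either kernel.

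By Lemma 2, the Gaussian kernel gives $C_1(\ell^*)$ mass $1/K+O(\sigma^2)$. For our kernel, therefore,
$$\mathbb P(x\in C_1(\ell^*))\ge1/K+c\eta\sigma-C\sigma^2,\tag{8}$$
with constants independent of $\eta$.

**Step 3.** We claim that changing the coefficients of $\ell^*$ by at most $\delta'$ changes the mass in (8) by $O(\delta'+\sigma^2)$. The density of $x$ is at most twice its density under Gaussian noise. So it suffices to bound the symmetric difference of the cells in the Gaussian model.

In that model, $R\sigma|\xi|\le\delta_0$ outside an event of probability $O(\sigma^2)$. Given such a $\xi$, the point $x$ is bounded and the scores $\ell^*(\cdot+\sigma\xi)$ are admissible. A change of label requires their gap $g_2$ to be $O(\delta')$. Lemma 1 proves the claim.

Now suppose that $\mathrm{err}_n\le\delta$ along a subsequence, with $\delta$ small. By (3), (4), (8) and the claim,
$$\hat p_1\ge1/K+c\eta\sigma-C(\delta+\sigma^2)-o(1).$$
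By (5), $\hat p_1\le1/K+C\delta+o(1)$. Hence
$$\delta\ge c\eta_1\sigma^{1+s}-C\sigma^2.$$
If $s<1$, take $\eta_1=\eta_0$. If $s=1$, take $\eta_1$ to be a large constant. In both cases $\eta\le\eta_0$ for small $\sigma$, and property 2 follows. ∎

### A.3 Proof of Theorem 3

**Step 1: localization.** Consider the empirical law of $G_n^{1/2}(x_i-\bar x)$. It is close in $W_2$ to the law of $G_0^{1/2}(\mu-b_0)$ whenever three quantities are small: $r_n$, the average of $|x_i-\mu_i|^2$, and the $W_2$ distance from the empirical law of the $\theta_i$ to $\mathrm{Dir}_K(\alpha)$.

The limiting law is a scaled isometric copy of the Dirichlet law. By (a) and the stability of optimal centers, $\hat c$ then lies in any prescribed neighborhood of $c^*$, after relabeling. For small fixed $\epsilon$ this holds eventually, almost surely. For $\epsilon_n\to0$ it holds with probability tending to one.

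**Step 2: stationarity.** Let $By_k$ be the orthogonal projection of $\hat c_k$ onto the affine hull of the simplex. Then $|\hat c_k-By_k|\le Cr_n$.

The scores (4) are admissible. On the simplex they are within $Cr_n$ of scores defining the Euclidean Voronoi cells $V_k(y)$. By Lemma 1, the two partitions differ on a set of Dirichlet mass $O(r_n)$.

The centroid condition reads
$$\Pi_n\,\mathbb P_n\big[(x-\hat c_k)\mathbf 1\{x\in C_k(\hat\ell)\}\big]=0.$$
Replace $\Pi_n$ by $\Pi_0$ and $\mathbb P_n$ by $\mathbb P$, at cost $O(r_n)$. Replace $x$ by $\mu$ using Lemma 2, which is uniform over admissible scores. Then replace the cell by $V_k(y)$. This yields
$$\big|B\,\mathbb E[(\theta-y_k)\mathbf 1\{\theta\in V_k(y)\}]\big|\le C(r_n+\sigma^{1+s}).$$
The expectation equals $-\frac12\nabla_kJ(y)$, and $B$ is injective on vectors with zero sum. Condition (a) gives
$$|\hat c-c^*|\le C(r_n+\sigma^{1+s}).$$
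With (3), this proves both bounds for known $\alpha$.

**Step 3: unknown concentration.** By (1) and the triangle inequality,
$$|\varphi(\hat\alpha)-\varphi(\alpha)|\,\|M_n\|_F\le2\|\varphi(\alpha)M_n-\tilde\Sigma_n\|_F\le C\big(|\hat c-c^*|+\|\tilde\Sigma_n-\Sigma_0\|\big).$$
The norm $\|M_n\|_F$ is bounded below. By Theorem 1, so is $\varphi'$ on $\mathcal I$. This bounds $|\hat\alpha-\alpha|$. Since $\gamma$ is Lipschitz on $\mathcal I$, it also bounds the vertex error. ∎

**Condition (a) for small $\alpha$.** Fix $K$ and let $\alpha\to0$. The Dirichlet law tends to the uniform law on the vertices. So $y^*$ and all minimizers of $J$ tend to $(e_1,\dots,e_K)$, up to order. In a fixed small neighborhood of this configuration,
$$\Big|\nabla_kJ(y)-\frac2K(y_k-y_k^*)\Big|\le C_K\,\mathbb P\big(g_2\le C_K|y-y^*|\big),$$
where $g_2$ refers to $\ell^*$ and $C_K$ depends only on $K$.

For $|I|=2$, the conditional density in Lemma 1 is $O(\alpha)$, because the Beta$(\alpha,\alpha)$ normalizing factor is $O(\alpha)$. Hence $|\nabla J(y)|\ge|y-y^*|/K$ throughout the neighborhood when $\alpha$ is small. Minimizers are stationary, so both parts of (a) follow.

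### A.4 Proof of Theorem 4

**Step 1: noise inflates the centroids.** For small $\epsilon$, $G_n$ converges a.s. to a matrix $G=G_0+O(\epsilon)$. Put
$$m_k(x)=2\langle x-b_0,c_k^*-b_0\rangle_G-|c_k^*-b_0|_G^2.$$
Compare the K-means cost of $\hat c$ with that of $c^*$, noting that only the projection of $c^*$ affects this cost. The centroid condition gives
$$\sum_k\hat p_k|\hat c_k-\bar x|_{G_n}^2\ge\mathbb E\max_km_k(x)-o(1).$$

Let $\iota=\arg\max_k\theta_k$. Since $\mathbb E[x\mid\iota=k]=c_k^*$, we have $\mathbb Em_\iota(x)=\frac1K\sum_k|c_k^*-b_0|_G^2$. With $h=\ell_1^*-\ell_2^*$,
$$m_2(x)-m_1(x)=-\frac{2}{v\gamma(\alpha)}\big(\theta_1-\theta_2+\sigma\langle\nabla h,\xi\rangle\big)+O(\epsilon)(1+\sigma|\xi|).$$

A centered $Z$ satisfies $\mathbb EZ_+\ge(\mathbb EZ^2)^2/(2\mathbb E|Z|^3)$. So (d) gives $\mathbb E[\langle-\nabla h,\xi\rangle_+\mid\theta]\ge2c_1$ for some $c_1>0$. The event $\{\iota=1,\ \theta_1-\theta_2\le c_1\sigma\}$ has probability at least $c\sigma$. On it, $\mathbb E[(m_2-m_1)_+\mid\theta]\ge c\sigma$. Therefore
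$$\sum_k\hat p_k|\hat c_k-\bar x|_{G_n}^2\ge\frac1K\sum_k|c_k^*-b_0|_G^2+c\epsilon-o(1).\tag{9}$$

**Step 2: part 1.** Suppose that $\mathrm{err}_n\le\delta\le1$ along a subsequence, with $\gamma=\gamma(\alpha)$. Then $\hat c-c^*=O(\delta)+o(1)$, and the same holds for $\hat p-o$ by (5). The two sums in (9) differ by $O(\delta)+o(1)$, so $\delta\ge c\epsilon$.

**Step 3: part 2.** Now $\Sigma_0$ and $G$ are multiples of $\Pi_0$, and $\Pi_n\to\Pi_0$. By Theorem 3 with $s=1$ and (5), both $\hat c-c^*$ and $\hat p-o$ are eventually $O(\epsilon)$. The lengths $|c_k^*-b_0|$ are equal, so
$$\operatorname{tr}M_n=K\sum_k\hat p_k|\hat c_k-\bar x|^2+O(\epsilon^2).$$
By (9), eventually $\operatorname{tr}M_n\ge(1+c\epsilon)\operatorname{tr}M^*$.

Since $M_n$ has rank at most $K-1$, we have $\|M_n\|_F^2\ge(\operatorname{tr}M_n)^2/(K-1)$. The scalar $z$ minimizing $\|zM_n-\tilde\Sigma_n\|_F$ therefore satisfies
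$$z=\frac{\langle M_n,\tilde\Sigma_n\rangle}{\|M_n\|_F^2}\le\frac{\operatorname{tr}\Sigma_0}{\operatorname{tr}M_n}+o(1)\le\frac{\varphi(\alpha)}{1+c\epsilon}+o(1).$$
The value $\varphi(\hat\alpha)$ is the point of $\varphi(\mathcal I)$ nearest to $z$. As $\varphi$ is increasing and Lipschitz on $\mathcal I$, and $\alpha$ is interior, eventually $\hat\alpha\le\alpha-c\epsilon$. The other inequality is Theorem 3. ∎

### A.5 Proof of Theorem 5

For $K=2,3$, the optimal $K$ centers of the standard Gaussian in $\mathbb R^{K-1}$ are unique up to rotation. They form a centered regular simplex of squared radius
$$R_2^2=\frac2\pi,\qquad R_3^2=\frac{27}{8\pi}.$$
The first case is classical (Graf and Luschgy, 2000). The second is Theorem 1 of the preprint of Gou and Long (2026), whose proof uses interval arithmetic.

As $\alpha\to\infty$, the central limit theorem and the equality of covariances show that $(\mu-b_0)/\sqrt\kappa\to N(0,\Pi_0)$ in $W_2$. The points $(c_k^*-b_0)/\sqrt\kappa$ tend to the Gaussian centroids of two half-lines or three equal sectors. These are the optimal centers just described. Hence
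$$\frac{\Pi_0}{\varphi(\alpha)}=\frac{M^*}{\kappa}\to\frac{KR_K^2}{K-1}\Pi_0.$$
Thus $\varphi(\infty)$ equals $\pi/4$ for $K=2$ and $16\pi/81$ for $K=3$. In both cases $\varphi(\infty)/(1+\nu)>1/K=\varphi(0+)$.

In the iterated limit, the empirical law of $\Pi_n(x_i-\bar x)/\sqrt\kappa$ tends to $N(0,(1+\nu)\Pi_0)$ in $W_2$, and $\kappa G_n\to\Pi_0/(1+\nu)$. Stability of optimal centers gives
$$M_n/\kappa\to(1+\nu)\Pi_0/\varphi(\infty),\qquad |\hat c_k-\bar x|=O(\sqrt\kappa).$$
By (1), $\varphi(\hat\alpha)\to\varphi(\infty)/(1+\nu)$, and Theorem 1 gives the stated limit of $\hat\alpha$. In particular, $\gamma(\hat\alpha)$ stays bounded while $\kappa\to0$. Hence every $\hat\beta_k$ tends to $b_0$. ∎
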